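# Towards Few-Topic Pre-training: Near-Optimal In-Context Learning from a Bounded Number of Large Topics

Claude

*Autonomous unpublished manuscript*

## Abstract

General guarantees for in-context learning (ICL) on unseen topics improve as the number $K$ of pre-training topics grows. They leave two gaps. **(a) Topic Size.** A topic counts as one sample, even if each sequence reveals only a tiny part of it. **(b) Few Topics.** The best possible rate is unknown when topics are few and large.

For (a), we define an effective number of topics $n_{\rm eff}$ by strong data processing. For auto-regressive topics with $D$ evenly used Gaussian entries and enough sequences of length $T$, one may take $n_{\rm eff}$ of order $KD/T$.

For (b), consider a class of $e^C$ models that contains the Bayes in-context learner and gives every possible sequence probability at least $e^{-ST}$. For each $\varepsilon>0$, we construct a learner whose excess loss per token on unseen topics is
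$$O_\varepsilon\!\left((2+ST)^\varepsilon\,\frac{C}{n_{\rm eff}\,T}\right),$$
provided $K$ exceeds a constant depending only on $\varepsilon$. The learner knows $n_{\rm eff}$ and which sequences share a topic. It builds topic-dependent priors by repeated training on synthetic text, and we do not claim that it is computationally efficient.

The rate is minimax optimal up to the factor $O_\varepsilon((2+ST)^\varepsilon)$. In contrast, every minimizer of the next-token loss can fail once $C$ is of order $n_{\rm eff}$. For the topics above, ***a bounded number of topics can teach an in-context algorithm whose description is almost as long as their own***.

## 1 Introduction

A pre-trained language model can adapt to a new topic from its prompt alone (Brown et al., 2020). Gong et al. (2025) proposed to explain this as generalization at two levels. Their corpus has $K$ topics, $N$ sequences per topic and $T$ dependent tokens per sequence. They prove PAC-Bayesian bounds with a sequence term of order $1/\sqrt{KNT}$ and a topic term of order $1/\sqrt{KT_p}$, where $T_p$ is the prompt length. They also propose learning the prior from a separate group of topics.

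Like other general bounds (Li et al., 2023), theirs do not improve with the size of a topic. Yet a topic may be a whole city, code base or field of knowledge. One document explores a small part of it and returns to that part repeatedly. Such a topic could supply a great deal of diversity by itself.

This diversity is hard to use. Documents overlap, their paths through the topic depend on earlier tokens, and the learner does not know how they were generated. We therefore ask two questions.

> ***(a) How many independent topics is one large topic worth?***
>
> ***(b) How complex an in-context algorithm can be learned from a few such topics?***

The table summarizes our answer to (b), under the assumptions in the abstract. It omits constants and writes $\Lambda=2+ST$.

| Learner | Topics needed | Excess loss per token |
|---|---|---|
| Progressive mixture on one sequence per topic (Yang & Barron, 1999) | any | $C/(KT)$ |
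| Minimizer of the next-token loss (Theorem 4.4) | any | $\Lambda\, C/(n_{\rm eff}T)$ |
| One self-training prior (Theorem 4.6(i)) | $2$ | $\sqrt\Lambda\, C/(n_{\rm eff}T)$ |
| Iterated self-training priors (Theorem 4.6(ii)) | $K_\varepsilon$ | $\Lambda^\varepsilon\, C/(n_{\rm eff}T)$ |
| Worst-case lower bound for all learners (Theorem 5.1) | any | $C/(n_{\rm eff}T)$ |

Our contributions are the following.

**1. The Effective Number of Topics.** We bound $n_{\rm eff}$ for Gaussian topics with arbitrary token dependency, in terms of how often each entry is used. No mixing time appears. This gives a generalization bound for every trained model, even when $K=1$ (Section 4.1).

**2. Near-Optimal ICL from Few Topics.** Our main theorem recovers the rate of $n_{\rm eff}$ independent topics, up to $O_\varepsilon(\Lambda^\varepsilon)$. It holds for every topic distribution and model class satisfying the bounded-loss assumption (Section 4.2).

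**3. Topic-Dependent Priors from Synthetic Data.** The proof uses a chain of synthetic corpora that gradually forgets the training topics. We bound the information needed to follow this chain without knowing the data distribution (Appendix B.3).

**4. Lower Bounds.** A key-value recall task shows that the rate is nearly optimal. It also shows that minimizing the next-token loss can lose almost a factor $T$ (Section 5).

## 2 Related Work

**Task Diversity in ICL.** Raventós et al. (2023) observed a threshold in the number of tasks. Chan et al. (2022) observed the importance of burstiness and of many rare classes. Wu et al. (2024) and Lu et al. (2025) analyze linear attention. In a solvable topic model, Cagnetta & Christensen (2026) find that specialization begins when the training tokens outnumber the parameters of the topics. Our results concern arbitrary model classes and all learners.

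The bounds of Gong et al. (2025) concern a model that receives the topic as an input, and their constants contain a mixing time. We use their sampling scheme, but our predictors see only the prompt.

**Learning under Logarithmic Loss.** We use three classical tools:

- resolvability (Barron & Cover, 1991);
- progressive mixtures (Yang & Barron, 1999);
- information bounds for Gibbs posteriors and other learners (Zhang, 2006; Xu & Raginsky, 2017).

Chen et al. (2025) and Xu et al. (2026) study the role of sequence length when sequences are independent. The progressive mixture argument requires the test sequence to be exchangeable with the training sequences. This fails when many training sequences share a topic, and our main theorem overcomes that failure.

**Information Contraction.** Strong data processing goes back to Ahlswede & Gács (1976). The principle that a short summary of a large random table reveals little about a local view also appears in cryptography (Unruh, 2007). Our synthetic chain resembles iterated learning (Griffiths & Kalish, 2007). To our knowledge, its use to construct priors with a generalization guarantee is new.

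## 3 Problem Setup

**Notations.** Logarithms are natural. We write $D_{\rm KL}$ for relative entropy and $I$ for mutual information. Appendix A lists the main symbols.

### 3.1 Pre-training and ICL Framework

The vocabulary $\mathcal V$ is finite. A topic $w\sim P_{\mathcal W}$ specifies a distribution $P_w$ on $\mathcal V^T$, under which a token may depend on all preceding tokens.

**Pre-training Phase.** Draw independent topics $w_1,\dots,w_K$. Given $w_k$, draw a block $E^k$ of $N$ independent sequences from $P_{w_k}$. The learner receives the corpus $E=(E^1,\dots,E^K)$.

**ICL Phase.** Draw a new topic and a sequence from it. This sequence has law $\bar P=\mathbb E_wP_w$. A *predictor* $Q$ is a distribution on $\mathcal V^T$, identified with its next-token conditionals. The predictor $\bar P$ is the Bayes in-context learner.

### 3.2 Optimization Objective: Empirical Loss

Let $\{P_\theta\}$ be a model class with prior $\nu$. Put
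$$\ell_Q(x)=\log\frac{\bar P(x)}{Q(x)},\qquad \hat{\mathcal E}(Q)=\frac1{KNT}\sum_{x\in E}\ell_Q(x).$$
Minimizing $\hat{\mathcal E}(P_\theta)$ is ordinary next-token training, because $\bar P$ contributes only a constant.

### 3.3 Generalization Analysis: Two-Level Expectation

Averaging over topics, sequences and prompt positions gives
$$\frac1T\mathbb E_wD_{\rm KL}(P_w\|Q)=\frac1T\mathbb E_wD_{\rm KL}(P_w\|\bar P)+\mathcal E(Q),\qquad \mathcal E(Q)=\frac1TD_{\rm KL}(\bar P\|Q).$$
The first term is the unavoidable cost of inferring the topic from the prompt. We study the excess loss $\mathcal E(Q)$.

## 4 ICL from Few Large Topics

**Summary of Challenges.**

**(1) Hidden overlaps.** Sequences from one topic share information in a pattern that the learner does not know. It cannot simply select an independent subsample.

**(2) Memorization can be amplified.** A model can check a single memorized fact early in a sequence. If the check fails, the model may predict all remaining tokens badly. The training loss cannot detect this behavior.

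**(3) Synthetic text is usually wrong.** A model fitted to seen topics may put little mass on valid text. We therefore use the distribution of synthetic training runs as a prior, and let other topics select among those runs.

### 4.1 Generalization of Topics: The Effective Number of Topics

**Assumption 4.1 (Bounded Loss).** For some $S>0$, we have $\bar P(x)\ge e^{-ST}$ and $P_\theta(x)\ge e^{-ST}$ for every $\theta$ and every $x$ in the support of $\bar P$. Write $\Lambda=2+ST$.

Call a predictor *admissible* if it satisfies this lower bound. Mixtures of admissible predictors are admissible.

**Definition 4.2 (Effective Number of Topics).** Let $\eta$ be the smallest constant such that
$$D_{\rm KL}\Big(\int P_w\,dH(w)\,\Big\|\,\bar P\Big)\le\eta\, D_{\rm KL}(H\|P_{\mathcal W})$$
for every distribution $H$ on topics.

Let $\eta_N$ be the smallest constant such that
$$D_{\rm KL}(H_X\|\bar P)\le\eta_N\,D_{\rm KL}(H\|\mathrm{Law}(E^1))$$
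for every distribution $H$ on blocks. Here $H_X$ is the law of a uniformly chosen sequence of the block.

An *effective number of topics* is any number $0<n_{\rm eff}\le K/\eta_N$.

Data processing gives $\eta_N\le1$, so $n_{\rm eff}=K$ is always valid. If all topics are identical, $n_{\rm eff}=KN$ is valid. Large topics lie between these cases.

Consider *Gaussian tables*. Such a topic consists of $D$ independent entries $w_j\in\mathbb R^{\mathcal V}$, each Gaussian with covariance $\sigma^2I$. Tokens are generated by
$$P_w(\cdot\mid x_{<t})=\operatorname{softmax}\big(a(x_{<t})+w_{j(x_{<t})}\big).$$
The maps $a$ and $j$ are arbitrary, $a$ may forbid tokens, and some steps may use no entry.

**Proposition 4.3.**

(i) Under Assumption 4.1, $\eta_N\le\max\{16\eta,\ 4\Lambda/N\}$.

(ii) For Gaussian tables, suppose that under every $P_w$ each entry is used at most $\delta$ times in expectation. Then $\eta\le\sigma^2\delta/2$.

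For an example, take a regular graph with $D$ edges and a walker started at a uniform vertex. Odd tokens name the current vertex and a uniformly chosen incident edge $e$. Even tokens say whether the walker crosses it, with logits $w_e$.

The transition matrix is symmetric for every $w$, so each tried edge is uniform and $\delta\le T/D$. On a graph of bounded degree, a constant fraction of the steps retry an edge already seen. The prompt is thus informative even when $D\gg T$.

**Theorem 4.4 (Generalization Bound for Every Trained Model).** Under Assumption 4.1, for every $K\ge1$ and every algorithm that selects $\theta$ from the corpus,
$$\mathbb E\,\mathcal E(P_\theta)\le16\,\mathbb E\,\hat{\mathcal E}(P_\theta)+\Big(4S+\frac{24}T\Big)\frac{I(\theta;E)}{n_{\rm eff}}.$$

**Remark 4.5.** Suppose a class of $e^C$ models contains $\bar P$. Every empirical minimizer then has expected excess loss at most $(4S+24/T)C/n_{\rm eff}$. A single large topic therefore suffices when the class is small enough. Theorem 5.2 shows that this bound cannot be improved by a factor $T$.

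### 4.2 Near-Optimal Generalization: Iterated Topic-Dependent Priors

From now on, a *prior* is a distribution over admissible predictors. We use two standard operations on a prior $\pi$.

- For a collection $G$ of sequences, $\operatorname{Gibbs}(\pi,\lambda,G)$ has density proportional to $\prod_{x\in G}Q(x)^{\lambda/|G|}$ with respect to $\pi$.
- The progressive mixture is $\operatorname{Fit}_\pi(y_1,\dots,y_m)=\frac1m\sum_{i=1}^mQ^{(i)}$. Here $Q^{(i)}$ is the posterior mean predictor given $y_1,\dots,y_{i-1}$, treated as independent observations. If the posterior is undefined, use $\pi$.

**Self-Training Prior.** Take a group $G$ of $g$ blocks and put $n=gn_{\rm eff}/K$. Fix priors $\pi^{(1)},\dots,\pi^{(r)}$ and sample sizes $m_1,\dots,m_r$.

1. Draw $Q_0\sim\operatorname{Gibbs}(\nu,n/2,G)$.
2. For $j=1,\dots,r$, draw $m_j$ independent sequences from $Q_{j-1}$. Apply $\operatorname{Fit}_{\pi^{(j)}}$ to them to obtain $Q_j$.
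3. Return the *conditional law* of $Q_r$ given $Q_0$ as a new prior.

Our learner repeats this construction on disjoint groups of topics, using earlier priors in step 2. Appendix B.4 gives the schedule.

**Theorem 4.6 (Near-Optimal ICL from a Bounded Number of Topics).** Under Assumption 4.1, define
$$\mathcal R=\inf_\rho\left\{\mathbb E_{\theta\sim\rho}\,\mathcal E(P_\theta)+\frac{D_{\rm KL}(\rho\|\nu)}{n_{\rm eff}\,T}\right\}.$$
There are learners, depending only on the model class, $\nu$, $S$ and $n_{\rm eff}$, whose outputs $\hat Q$ are mixtures of models and satisfy the following.

(i) If $K\ge2$, then $\mathbb E\,\mathcal E(\hat Q)\le c\sqrt\Lambda\,\mathcal R$ for an absolute constant $c$.

(ii) For every $\varepsilon\in(0,1]$ there are constants $K_\varepsilon$ and $c_\varepsilon$, depending only on $\varepsilon$, and a learner such that
$$K\ge K_\varepsilon\quad\Longrightarrow\quad\mathbb E\,\mathcal E(\hat Q)\le c_\varepsilon\Lambda^\varepsilon\,\mathcal R.$$

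If the class has $e^C$ models and contains $\bar P$, the uniform prior gives $\mathcal R\le C/(n_{\rm eff}T)$. Proposition 4.3 then yields the following.

**Corollary 4.7.** Consider Gaussian tables with $\delta\le T/D$ and $N\ge\Lambda D/(2\sigma^2T)$. Let a class of $e^C$ models contain $\bar P$ and satisfy Assumption 4.1. Then $n_{\rm eff}=KD/(8\sigma^2T)$ is valid, and for $K\ge K_\varepsilon$,
$$\mathbb E\,\mathcal E(\hat Q)\le8c_\varepsilon\sigma^2\Lambda^\varepsilon\,\frac C{KD}.$$

**Remark 4.8 (Comparison of Rates).** Ignore $S$ and $\sigma$. Using one sequence per topic handles classes with $C\ll KT$. Next-token training handles $C\ll KD/T$. Corollary 4.7 handles $C\ll KD/T^\varepsilon$, which is nearly the total number of entries in the training topics. The learner does not need the maps $a$ and $j$.

## 5 Optimality Analysis

Both lower bounds use a key-value recall task. Let $T=2q$ and $D=qu$. A topic is a table with $q$ rows and $u$ columns, whose entries are independent and uniform on $[2K]$. Fix a labeling $s:[D]\times[2K]\to\{0,1\}$ shared by all topics.

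- For $t\le q$, choose a uniform cell $j_t$ in row $t$. The token is $(j_t,w_{j_t},y_t)$, where the bit $y_t$ equals $s(j_t,w_{j_t})$ with probability $3/4$.
- Each of the last $q$ tokens is a uniformly chosen copy of one of the first $q$.

Call the resulting sequence law $\bar P_s$. On seeing a repeated key, this predictor retrieves its value from the prompt.

For every $s$ we have $\eta\le1/u$, and all classes below satisfy Assumption 4.1 with $S=\log(8KD)$. Hence $n_{\rm eff}=Ku/16$ is valid when $N\ge\Lambda u$.

**Theorem 5.1 (Lower Bound for Every Learner).** For every integer $1\le C\le2KD$, there is a set of $2^C$ labelings such that, for every $N$ and every learner,
$$\max_s\ \mathbb E\,\mathcal E(\hat Q)\ge\frac C{32KuT}=\frac C{64KD}.$$

**Theorem 5.2 (Failure of Next-Token Training).** Let $s\equiv0$. There is a class of at most $4^{Ku}$ models, containing $\bar P_s$, such that for every $N$, every empirical minimizer has
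$$\mathcal E(P_\theta)\ge\tfrac14\log(2K).$$

**Remark 5.3.** Theorem 5.1 matches Theorem 4.6(ii) up to $O_\varepsilon(\Lambda^\varepsilon)$. On the class in Theorem 5.2, our learner has excess loss $O_\varepsilon(\Lambda^\varepsilon/T)$ when $K\ge K_\varepsilon$ and $N\ge\Lambda u$. Next-token training can therefore fail on a corpus that contains enough information for ICL.

## 6 Conclusion

Under bounded loss, a corpus with a constant number of topics supports nearly the same worst-case rate as $n_{\rm eff}$ independent topics. Topic-dependent priors attain this rate, whereas minimizing the next-token loss need not.

The result is statistical. Our learner need not be efficient, and its constants are large: the proof gives $K_\varepsilon=r^{r+1}$ with $r=\lceil3/\varepsilon\rceil$. We do not know whether $\Lambda^\varepsilon$ can be removed, or whether the same rate is possible with one topic.

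# Appendix

## A Table of Notations

| Notation | Description |
|---|---|
| $K,N,T$ | Topics, sequences per topic, tokens per sequence |
| $\bar P$ | Law of a sequence from an unseen topic |
| $\Lambda$ | $2+ST$ |
| $R(Q)$ | Excess loss per sequence, $D_{\rm KL}(\bar P\Vert Q)=T\mathcal E(Q)$ |
| $G,\ n$ | A group of $g$ blocks, and its effective size $gn_{\rm eff}/K$ |
| $X$ | A uniformly chosen sequence of $G$, whose marginal law is $\bar P$ |
| $\Phi_\pi(m)$ | Resolvability of the prior $\pi$ at scale $m$ |

## B Proof of Theorems

### B.1 Useful Definitions and Lemmas

For a prior $\pi$ and a real $m>0$, define
$$\Phi_\pi(m)=\inf_\rho\Big\{\mathbb E_{Q\sim\rho}R(Q)+\frac{D_{\rm KL}(\rho\|\pi)}m\Big\}.$$
Thus $\Phi_\nu(n_{\rm eff})\le T\mathcal R$. Both terms in the definition are nonnegative, so
$$\Phi_\pi(m')\le\Phi_\pi(m)\le\frac{m'}m\Phi_\pi(m')\qquad(m\le m').\tag{1}$$

We use the Gibbs variational formula
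$$-\log\mathbb E_\pi e^{-f}=\min_\rho\{\mathbb E_\rho f+D_{\rm KL}(\rho\|\pi)\}.\tag{2}$$
Applying it to $f(Q)=\ell_Q(x)$ and averaging over $x\sim\bar P$ gives
$$R(\mathbb E_{Q\sim\pi}Q)\le\Phi_\pi(1).\tag{3}$$

We also use superadditivity: relative entropy to a product measure is at least the sum of the relative entropies of the marginals.

**Lemma B.1 (Contraction).** If $U$ is conditionally independent of $X$ given $G$, then $I(U;X)\le I(U;G)/n$.

*Proof.* Let $H$ be the law of $G$ given $U$, with block marginals $H^k$. Convexity, Definition 4.2 and superadditivity give
$$D_{\rm KL}(H_X\|\bar P)\le\frac{\eta_N}g\sum_kD_{\rm KL}(H^k\|\mathrm{Law}(E^1))\le\frac1nD_{\rm KL}(H\|\mathrm{Law}(G)).$$
Average over $U$. ∎

The next lemma follows from the usual comparison of relative entropy with Hellinger distance (cf. Birgé & Massart, 1998).

**Lemma B.2 (Weak Triangle Inequality).** Let $P,H,Q$ be distributions on a finite set with $P\le e^{ST}Q$ pointwise. Then
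$$D_{\rm KL}(P\|Q)\le16D_{\rm KL}(H\|Q)+4\Lambda\min\{D_{\rm KL}(P\|H),D_{\rm KL}(H\|P)\}.$$

*Proof.* For $c>0$, put
$$d(a,c)=a\log(a/c)-a+c,\qquad\Psi(a,c)=(\sqrt a-\sqrt c)^2\big(2+\log_+(a/c)\big).$$
We first check that
$$(\sqrt a-\sqrt c)^2\le d(a,c),\qquad\tfrac14\Psi(a,c)\le d(a,c)\le\Psi(a,c).\tag{4}$$

Let $v=\sqrt{a/c}$, so that $d/c=2v^2\log v-v^2+1$. The inequality $\log v\ge1-1/v$ gives $d/c\ge(v-1)^2$. For $v\ge1$ it also gives $d/c\ge(v-1)^2\log v$. These prove both lower bounds.

For $v\le1$, the upper bound is equivalent to $2v^2\log v\le(3v-1)(v-1)$. This follows from $\log v\le2(v-1)/(v+1)$.

For $v\ge1$, it is equivalent to $2(2v-1)\log v\le(3v-1)(v-1)$. This follows from $\log v\le(v-1)/\sqrt v$ and the identity
$$\sqrt v(3v-1)-2(2v-1)=(\sqrt v-1)^2(3\sqrt v+2).$$

Now let $a,b,c$ be the masses of $P,H,Q$ at one point. If $c=0$ then $a=0$, and the point contributes nothing to $D_{\rm KL}(P\|Q)$. Otherwise there are two cases.

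- If $a\le\max\{4b,c\}$, then $2+\log_+(a/c)$ is at most both $\Lambda$ and $2(2+\log_+(b/c))$. Hence $\Psi(a,c)\le2\Lambda(\sqrt a-\sqrt b)^2+4\Psi(b,c)$.
- If $a>\max\{4b,c\}$, then $(\sqrt a-\sqrt c)^2\le a\le4(\sqrt a-\sqrt b)^2$. Hence $\Psi(a,c)\le4\Lambda(\sqrt a-\sqrt b)^2$.

In both cases, $d(a,c)\le16d(b,c)+4\Lambda(\sqrt a-\sqrt b)^2$. Sum over points and apply the first inequality of (4) in either direction. ∎

**Lemma B.3 (Progressive Mixture).** If $(Y_1,\dots,Y_m,X)$ is exchangeable with marginals $\bar P$, then
$$\mathbb E\,\ell_{\operatorname{Fit}_\pi(Y_1,\dots,Y_m)}(X)\le\Phi_\pi(m).$$

*Proof.* By convexity and exchangeability, the left side is at most
$$\frac1m\sum_i\mathbb E\,\ell_{Q^{(i)}}(Y_i)=-\frac1m\mathbb E\log\mathbb E_{Q\sim\pi}\exp\Big(-\sum_i\ell_Q(Y_i)\Big).$$
Apply (2) with any fixed $\rho$, and use $\mathbb E\ell_Q(Y_i)=R(Q)$. ∎

For a random variable $U$ and an admissible predictor $Q$ determined by $U$, write
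$$\tilde P=\mathrm{Law}(X\mid U),\qquad b=I(U;X)=\mathbb ED_{\rm KL}(\tilde P\|\bar P),\qquad e=\mathbb ED_{\rm KL}(\tilde P\|Q).$$
The definitions and Lemma B.2 give
$$e=b+\mathbb E\ell_Q(X),\qquad\mathbb ER(Q)\le16e+4\Lambda b.\tag{5}$$

**Lemma B.4 (Gibbs Posterior).** Let $U=Q\sim\operatorname{Gibbs}(\pi,\lambda,G)$ for a fixed prior $\pi$.

(i) If $\lambda\le n/2$, then $e+b\le\Phi_\pi(\lambda)$.

(ii) If $\lambda\le n/\Lambda$, then $\mathbb ER(Q)\le16\Phi_\pi(\lambda)$.

*Proof.* Let $\mu_G$ be the Gibbs posterior. By (2), it minimizes the average training loss per sequence plus $D_{\rm KL}(\cdot\|\pi)/\lambda$. Compare it with a fixed $\rho$ and take expectations:
$$\mathbb E\ell_Q(X)+\frac1\lambda\mathbb ED_{\rm KL}(\mu_G\|\pi)\le\Phi_\pi(\lambda).$$
By Lemma B.1, $\mathbb ED_{\rm KL}(\mu_G\|\pi)\ge I(Q;G)\ge nb$. Therefore
$$e+(n/\lambda-1)b\le\Phi_\pi(\lambda).$$
This proves (i). For (ii), use (5) and $4\Lambda\le16(\Lambda-1)$. ∎

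### B.2 Proofs of Proposition 4.3 and Theorem 4.4

*Proof of Proposition 4.3(i).* Let $H$ be a law on blocks with $D_{\rm KL}(H\|\mathrm{Law}(E^1))<\infty$. Extend it by drawing $w$ from its original conditional law given the block. The chain rule gives $D_{\rm KL}(H\|\mathrm{Law}(E^1))=\kappa_1+\kappa_2$, where
$$\kappa_1=D_{\rm KL}(H_{\mathcal W}\|P_{\mathcal W}),\qquad\kappa_2=\mathbb E_{w\sim H_{\mathcal W}}D_{\rm KL}(H_{E^1\mid w}\|P_w^{\otimes N}).$$

Put $H'=\int P_w\,dH_{\mathcal W}(w)$. Definition 4.2 gives $D_{\rm KL}(H'\|\bar P)\le\eta\kappa_1$. Joint convexity and superadditivity give $D_{\rm KL}(H_X\|H')\le\kappa_2/N$. Since $H_X\le e^{ST}\bar P$, Lemma B.2 yields
$$D_{\rm KL}(H_X\|\bar P)\le16\eta\kappa_1+4\Lambda\kappa_2/N.\qquad∎$$

*Proof of Proposition 4.3(ii).* The Hessian of log-sum-exp is at most $I/2$. Changing a logit vector by $v$ therefore costs at most $\|v\|^2/4$ in relative entropy. The chain rule over tokens gives
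$$D_{\rm KL}(P_w\|P_{w'})\le\tfrac\delta4\|w-w'\|^2.$$

Talagrand's inequality (1996) applies to any Gaussian $P_{\mathcal W}$ with covariance $\sigma^2I$. It states that every law $H$ has a coupling $w\sim H$, $w'\sim P_{\mathcal W}$ with
$$\mathbb E\|w-w'\|^2\le2\sigma^2D_{\rm KL}(H\|P_{\mathcal W}).$$
By joint convexity,
$$D_{\rm KL}(\mathbb EP_w\|\bar P)\le\mathbb ED_{\rm KL}(P_w\|P_{w'})\le\tfrac12\sigma^2\delta\,D_{\rm KL}(H\|P_{\mathcal W}).\qquad∎$$

*Proof of Theorem 4.4.* Apply (5) with $G=E$, $U=\theta$ and $Q=P_\theta$. We have $\mathbb E\ell_Q(X)=T\,\mathbb E\hat{\mathcal E}(P_\theta)$, and Lemma B.1 gives $b\le I(\theta;E)/n_{\rm eff}$. Divide by $T$. ∎

### B.3 Forgetting the Training Topics

The next lemma is the main step.

**Lemma B.5 (Self-Training Prior).** Fix priors $\pi^{(1)},\dots,\pi^{(r)}$ and integers $1\le m_j\le n$. Let $\pi'$ be the resulting self-training prior. Put
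$$B=\Phi_\nu(n/2),\qquad a_0=B,\qquad a_j=B+\Phi_{\pi^{(j)}}(m_j)\quad(1\le j\le r).$$
Then, for every $M>0$,
$$\mathbb E\Phi_{\pi'}(M)\le16a_r+4\Lambda B\prod_{j=1}^r\frac{m_j}n+\frac1M\sum_{j=1}^rm_ja_{j-1}.\tag{6}$$

**Proof sketch.** We compare self-training with an ideal chain. Each ideal corpus is sampled from the conditional law of a real training sequence given only the preceding stage. Every generation multiplies the information about that sequence by at most $m_j/n$, so the final predictor generalizes. The learner cannot run this chain, but its own chain is close enough in relative entropy to serve as a prior.

*Proof.* **Step 1: the ideal chain.** Let $U_0=Q_0$ be the Gibbs sample. Having defined $U_{j-1}$, put
$$\tilde P_{j-1}=\mathrm{Law}(X\mid U_{j-1}).$$
Using fresh randomness, let $U_j$ consist of $m_j$ independent draws from $\tilde P_{j-1}$. Set $Q_j=\operatorname{Fit}_{\pi^{(j)}}(U_j)$. This defines a Markov chain
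$$X-G-U_0-U_1-\cdots-U_r.$$
Write $b_j=I(U_j;X)$ and $e_j=\mathbb ED_{\rm KL}(\tilde P_j\|Q_j)$. Lemma B.4(i) gives $b_0\le B$ and $e_0\le B$.

**Step 2: information contracts.** Lemma B.1 and data processing give
$$nb_j\le I(U_j;G)\le I(U_j;U_{j-1})\le\mathbb ED_{\rm KL}\big(\tilde P_{j-1}^{\otimes m_j}\,\big\|\,\bar P^{\otimes m_j}\big)=m_jb_{j-1}.$$
Thus $b_j\le B$ for all $j$, and $b_r\le B\prod_j(m_j/n)$.

**Step 3: prediction remains accurate.** Given $U_{j-1}$, the sequence $X$ and the $m_j$ sequences of $U_j$ are independent with law $\tilde P_{j-1}$. They are therefore exchangeable, with marginals $\bar P$. Lemma B.3 and (5) give $e_j\le a_j$. Applying (5) at the last generation yields
$$\mathbb ER(Q_r)\le16a_r+4\Lambda B\prod_j\frac{m_j}n.\tag{7}$$

**Step 4: comparison with the learner's chain.** Let $\rho$ be the law of $Q_r$ given $U_0$ in the ideal chain. The learner's chain differs only in drawing $U_j$ from $Q_{j-1}^{\otimes m_j}$ instead of $\tilde P_{j-1}^{\otimes m_j}$. Data processing and the chain rule give
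$$\mathbb ED_{\rm KL}(\rho\|\pi')\le\sum_jm_je_{j-1}\le\sum_jm_ja_{j-1}.\tag{8}$$
Use this $\rho$ in the definition of $\Phi_{\pi'}(M)$, average over $U_0$, and insert (7) and (8). ∎

### B.4 Proof of Theorem 4.6

*Proof of (i).* Form two groups of $\lfloor K/2\rfloor$ topics. Each has $n\ge n_{\rm eff}/3$, so (1) gives $B=\Phi_\nu(n/2)\le6T\mathcal R$. Put $M=n/(2\sqrt\Lambda)$. Then $\Phi_\nu(M)\le\sqrt\Lambda B$.

If $M\le1$, output the mean predictor under $\nu$ and use (3).

Otherwise, build a self-training prior $\pi'$ from the first group, with $r=1$, $\pi^{(1)}=\nu$ and $m_1=\lceil M\rceil\le n/\sqrt\Lambda$. Here $a_1\le2\sqrt\Lambda B$, so (6) gives
$$\mathbb E\Phi_{\pi'}(n/\Lambda)\le(32+4+1)\sqrt\Lambda B.$$
Output a draw from $\operatorname{Gibbs}(\pi',n/\Lambda,G)$, where $G$ is the second group. This group is independent of $\pi'$, so Lemma B.4(ii) applies conditionally on $\pi'$. ∎

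**Proof sketch of (ii).** We construct priors with small resolvability at successively smaller scales, from $n/2$ down to $n/(2\Lambda)$. Each uses $r$ synthetic generations, so each generation only needs to contract information by $\Lambda^{-1/r}$. Earlier generations use larger samples. The schedule makes their better error bounds offset the cost of producing the next sample.

*Proof of (ii).* **Step 1: the schedule.** Put
$$r=\lceil3/\varepsilon\rceil,\qquad h=r^r,\qquad J=rh,\qquad K_\varepsilon=J,\qquad z=\Lambda^{1/J}.$$
Form $J$ groups of $\lfloor K/J\rfloor$ topics. Each has $n\ge n_{\rm eff}/(2J)$, so
$$B=\Phi_\nu(n/2)\le4JT\mathcal R.\tag{9}$$

Define scales $M_i=nz^{-i}/2$ for $0\le i\le J$. Let $i_*$ be the first index with $M_i\le1$, or $J$ if there is none. Define offsets by
$$d_r=0,\qquad d_{j-1}=r(d_j+1)\quad(2\le j\le r).$$
They satisfy $d_j+1\le d_1+1=1+r+\dots+r^{r-1}\le h$.

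Set $\pi_i=\nu$ for $i\le2h$. For $2h\le i<i_*$, construct $\pi_{i+1}$ as the self-training prior of an unused group, with
$$\pi^{(j)}=\pi_{i-d_j},\qquad m_j=\lceil M_{i-d_j}\rceil.$$
This uses at most $J-2h$ groups.

**Step 2: the induction.** Let $\gamma=36+4r$. We claim that for all $i\le i_*$,
$$\mathbb E\Phi_{\pi_i}(M_i)\le F_i:=\gamma^iz^{2h+i/r}B.\tag{10}$$
For $i\le2h$, inequality (1) gives $\Phi_\nu(M_i)\le z^iB\le F_i$.

Now let $2h\le i<i_*$ and assume (10) up to index $i$. The new group is independent of the earlier priors. We may therefore apply Lemma B.5 conditionally on them and then take expectations.

Since $M_{i-d_j}>1$, we have $m_j\le2M_{i-d_j}$. Consequently,
$$\frac{m_j}n\le z^{-(i-d_j)}\le z^{-h},\qquad\prod_{j=1}^r\frac{m_j}n\le\frac1\Lambda,\qquad\frac{m_j}{M_{i+1}}\le2z^{d_j+1}.\tag{11}$$
For $j\ge1$, the induction hypothesis and (1) give
$$\mathbb Ea_j\le B+F_{i-d_j}\le2F_{i-d_j}\le2z^{-d_j/r}F_i.\tag{12}$$

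Take $M=M_{i+1}$ in (6). By (11) and (12), its terms are bounded in expectation as follows.

- The first term is at most $32F_i$.
- The second term is at most $4B\le4F_i$.
- The summand $j=1$ of the last term is at most $2z^hB\le4F_i$.
- Each summand $j\ge2$ is at most $4z^{d_j+1-d_{j-1}/r}F_i=4F_i$.

The total is at most $\gamma F_i\le F_{i+1}$, which proves (10).

**Step 3: the output.** If $M_{i_*}\le1$, output the mean predictor under $\pi_{i_*}$. By (1), (3) and (10), $\mathbb ER(\hat Q)\le F_{i_*}\le F_J$.

Otherwise $i_*=J$ and $M_J=n/(2\Lambda)$. Output a draw from $\operatorname{Gibbs}(\pi_J,M_J,G)$ for an unused group $G$. Lemma B.4(ii) gives $\mathbb ER(\hat Q)\le16F_J$.

Finally, $F_J=\gamma^Jz^{3h}B=\gamma^J\Lambda^{3/r}B$. Together with (9), this gives
$$\mathbb E\,\mathcal E(\hat Q)\le64J\gamma^J\Lambda^\varepsilon\,\mathcal R.\qquad∎$$

### B.5 Proofs of the Lower Bounds

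**The recall task.** A sequence depends on the table only through one selected cell in each row. Fix such a selection. Its $u$ cyclic column shifts partition the table. For any law $H$ on tables, superadditivity bounds the sum of the relative entropies on these $u$ parts by $D_{\rm KL}(H\|P_{\mathcal W})$. Averaging over selections and applying data processing gives $\eta\le1/u$.

All $\bar P_s$ have the same support, on which they are at least $(8KD)^{-q}$. They therefore satisfy Assumption 4.1 with $S=\log(8KD)$.

*Proof of Theorem 5.1.* Fix $\Gamma\subseteq[D]\times[2K]$ with $|\Gamma|=C$. Let $s$ consist of independent fair bits on $\Gamma$ and vanish elsewhere.

For $t\le q$, let $A_t$ be the event that the test pair $(j_t,w_{j_t})$ lies in $\Gamma$ and that no training topic has this value in cell $j_t$. Then
$$\sum_{t\le q}\Pr(A_t)=\frac C{2Ku}\Big(1-\frac1{2K}\Big)^K\ge\frac C{4Ku}.$$

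Condition on the training topics, the corpus, the learner's randomness, the earlier test tokens and this pair. On $A_t$, the bit $s(j_t,w_{j_t})$ is still uniform. The law of $y_t$ is thus equally likely to be Bernoulli$(1/4)$ or Bernoulli$(3/4)$.

By Pinsker's inequality, any prediction of $y_t$ then has expected relative entropy at least $1/8$. The chain rule gives $\mathbb ER(\hat Q)\ge C/(32Ku)$, averaged over $s$. Some labeling attains at least this average. ∎

*Proof of Theorem 5.2.* For each column $c$, choose a set $Z_c\subset[2K]$ of size $K$. Define $P_Z$ by making two changes to $\bar P$.

1. If the first key lies in column $c$, multiply the probabilities of values in $Z_c$ by $3/2$, and those of the other values by $1/2$.
2. If the first value lies outside $Z_c$, generate each token in the second half by copying an earlier key and label, but redraw its value uniformly.

On the support of $\bar P$ we have $P_Z\ge\frac12(2K)^{-q}\bar P\ge(8KD)^{-T}$, so these models are admissible. Together with $\bar P$, they form a class of size $\binom{2K}K^u+1\le4^{Ku}$.

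The training topics show at most $K$ values in each cell of the first row, so some $Z$ contains all of them. This model gives every training sequence probability $\frac32\bar P(x)$. Hence $\bar P$ is not an empirical minimizer, and every minimizer is some $P_Z$.

For every $Z$, the first value of a sequence from an unseen topic lies outside $Z_c$ with probability $1/2$. On that event, each of the last $q$ tokens contributes $\log(2K)$ to the relative entropy. The remaining terms of the chain rule are nonnegative. Therefore
$$\mathcal E(P_Z)\ge\frac{q\log(2K)}{2T}=\frac14\log(2K).\qquad∎$$
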